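# A Short Proof of the Local Convergence of a Fifth-Order Iterative Scheme under a Hölder Continuous Derivative in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sharma, Parhi and Sunanda gave a local convergence theorem for a fifth-order solver near a solution at which the derivative is invertible, assuming Hölder conditions on the first derivative. We give a shorter proof, with the same radius, error bounds and uniqueness region. The scheme is rewritten in terms of the maps $v\mapsto v-L^{-1}\mathcal Q(v)$. One elementary estimate for these maps then controls both steps that follow the Newton step. The original paper defines its error functions in one form and uses another in its proof, and our argument covers both. It also gives convergence under the center Hölder condition alone, on a ball of explicit and strictly larger radius, provided that this ball lies in the domain.

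***Keywords*:** local convergence, Hölder condition, Banach space, arithmetic mean Newton method

**MSC:** 47H99, 49M15, 65J15

## 1. Introduction

Throughout, $\Omega$ is a non-empty open convex subset of a Banach space $\mathcal X$, and $\mathcal Q$ is a Fréchet differentiable map from $\Omega$ into a Banach space $\mathcal Y$. We are concerned with approximating a solution $s^*$ of

$$\mathcal Q(s)=0. \tag{1}$$

For Newton's method, the balls of convergence and uniqueness under Hölder-type conditions are known; see Huang [1] and Ferreira [2, Theorem 13]. The following fifth-order scheme adds two corrections to the Newton step. With $A_k=\mathcal Q'(s_k)$ and $B_k=\mathcal Q'(t_k)$, it reads

$$\begin{aligned}
t_k&=s_k-A_k^{-1}\mathcal Q(s_k),\\
u_k&=t_k-A_k^{-1}(A_k-B_k)(A_k+B_k)^{-1}\mathcal Q(s_k),\\
s_{k+1}&=u_k-(A_k+B_k)^{-1}(3A_k-B_k)A_k^{-1}\mathcal Q(u_k).
\end{aligned}\tag{2}$$

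Argyros and George [3] analyzed (2) under Lipschitz conditions and a bound on $\mathcal Q'$. Sharma, Parhi and Sunanda [4, Theorem 1] passed to Hölder conditions and dropped that bound. Their proof, the only one of this theorem that we know, estimates the two operator products in (2) factor by factor. Each product needs its own long chain of inequalities.

We simplify the products before taking norms. For an invertible linear operator $L$, put

$$N_L(v)=v-L^{-1}\mathcal Q(v).$$

With $M_k=(A_k+B_k)/2$, the scheme becomes

$$t_k=N_{A_k}(s_k),\qquad u_k=N_{M_k}(s_k),\qquad s_{k+1}=2N_{M_k}(u_k)-N_{A_k}(u_k). \tag{3}$$

A single bound for $N_L$ now replaces both chains. The remainder estimate behind that bound also gives uniqueness in one line.

The ingredients are classical. The second step in (3) is the arithmetic mean Newton method of Weerakoon and Fernando [5]; see [6, Section 3.1] for systems. The third has the form of the last step of Sharma and Gupta [7], who use a midpoint derivative in place of $M_k$. The bound for $N_L$ is the usual estimate for Newton's method with an inexact derivative (compare [8, Chapter 5]). The Newton step and the invertibility of $M_k$ are treated as in [4]. Our contribution is to use (3) to obtain the remaining error bounds of [4] in a few lines.

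Section 2 proves the theorem and then derives a larger radius as a by-product. Section 3 evaluates that radius in two examples, and Section 4 concludes.

## 2. Local convergence analysis

We write $B(s,r)$ and $\bar B(s,r)$ for open and closed balls, and $BL(\mathcal X,\mathcal Y)$ for the bounded linear operators. Fix $q\in(0,1]$, $0<w_0\le w_1$ and $c\ge0$. The following are functions of a real variable $x$, which we often suppress. On $[0,w_0^{-1/q})$, let

$$a=w_0x^q,\qquad \mathcal H_1=\frac{w_1x^q}{(q+1)(1-a)},\qquad \mathcal H_2=\frac a2\,(1+\mathcal H_1^q). \tag{4}$$

On the interval where $\mathcal H_2<1$, let

$$D=\frac{1+cx^q}{(1-a)(1-\mathcal H_2)},\qquad \mathcal H_3=\mathcal H_1+D\mathcal H_2,\qquad \mathcal H_4=\big(1+D(1+a+\mathcal H_2)\big)\mathcal H_3. \tag{5}$$

For $c=1$ these are the functions defined in [4, (5)–(8)], because $w_0(\mathcal H_1^qx^q+x^q)=2\mathcal H_2$. For $c=w_0$ they are the functions that occur in the proof [4, (30)–(31)]. We allow every $c\ge0$ in order to cover both.

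Each $\mathcal H_i$ increases strictly and continuously from $0$ to $\infty$ on its interval, so it equals $1$ at exactly one point $\Delta_i$. As in [4], set

$$R=\min\{\Delta_1,\Delta_3,\Delta_4\}. \tag{6}$$

Then $R<\Delta_2<w_0^{-1/q}$, so $a$ and all the $\mathcal H_i$ are less than $1$ on $[0,R)$. Since $D$ is at least each of $1/(1-\mathcal H_2)$ and $1/(1-a)$, on this interval we have

$$\mathcal H_2\le a,\qquad \mathcal H_1+\frac{\mathcal H_2}{1-\mathcal H_2}\le\mathcal H_3,\qquad \frac{2\mathcal H_3}{1-a}\le\mathcal H_4. \tag{7}$$

The hypotheses are those of [4]. For $s^*\in\Omega$ and $\Omega_0=\Omega\cap B(s^*,w_0^{-1/q})$, they are

$$\mathcal Q(s^*)=0,\qquad \mathcal Q'(s^*)^{-1}\in BL(\mathcal Y,\mathcal X), \tag{8}$$

$$\|\mathcal Q'(s^*)^{-1}(\mathcal Q'(s)-\mathcal Q'(s^*))\|\le w_0\|s-s^*\|^q\quad\text{for } s\in\Omega, \tag{9}$$

$$\|\mathcal Q'(s^*)^{-1}(\mathcal Q'(s)-\mathcal Q'(t))\|\le w_1\|s-t\|^q\quad\text{for } s,t\in\Omega_0. \tag{10}$$

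Replacing $\mathcal Q$ by $v\mapsto\mathcal Q'(s^*)^{-1}\mathcal Q(s^*+v)$ preserves these conditions and only translates the iterates of (2). In the proofs we may therefore assume

$$\mathcal Y=\mathcal X,\qquad s^*=0,\qquad \mathcal Q(0)=0,\qquad \mathcal Q'(0)=I. \tag{11}$$

We use two textbook facts.

- *Banach's lemma.* If $\|L-I\|\le\lambda<1$, then $L$ is invertible and $\|L^{-1}\|\le1/(1-\lambda)$.
- *The mean value inequality* [9, (8.5.1)]. If $f:[0,1]\to\mathcal X$ is differentiable and $\|f'\|\le\varphi$ with $\varphi$ continuous, then $\|f(1)-f(0)\|\le\int_0^1\varphi$.

**Lemma 1** Assume (9) and (11), and let $v\in\Omega$. Then

$$\|\mathcal Q(v)-v\|\le\frac{w_0}{q+1}\|v\|^{q+1}. \tag{12}$$

If also $\|L-I\|\le\lambda<1$, then

$$\|N_L(v)\|\le\frac{\lambda+w_0\|v\|^q/(q+1)}{1-\lambda}\,\|v\|. \tag{13}$$

**Proof.** By (9), the derivative of $\xi\mapsto\mathcal Q(\xi v)-\xi v$ has norm at most $w_0\xi^q\|v\|^{q+1}$, which gives (12). For (13), apply (12) and Banach's lemma to $N_L(v)=L^{-1}\big[(L-I)v-(\mathcal Q(v)-v)\big]$. ∎

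**Theorem 1** Assume (8)–(10) and $\bar B(s^*,R)\subseteq\Omega$. For every $s_0\in B(s^*,R)$, the iterates of (2) are well defined, stay in $B(s^*,R)$ and converge to $s^*$. With $x_k=\|s_k-s^*\|$, for all $k\ge 0$,

$$\|t_k-s^*\|\le\mathcal H_1(x_k)x_k,\qquad \|u_k-s^*\|\le\mathcal H_3(x_k)x_k,\qquad \|s_{k+1}-s^*\|\le\mathcal H_4(x_k)x_k. \tag{14}$$

Each right-hand side is strictly less than $x_k$, except when $s_k=s^*$ and all the terms vanish. For every $\Delta\in\big[R,((q+1)/w_0)^{1/q}\big)$, the point $s^*$ is the only solution of (1) in $\bar B(s^*,\Delta)\cap\Omega$.

This is [4, Theorem 1], where the trivial exception $s_k=s^*$ is left unstated.

**Proof.** Assume (11). Suppose $s=s_k\in B(0,R)$, drop the index $k$, and evaluate all scalar functions at $x=\|s\|$.

By (9), $\|A-I\|\le a<1$, so $A$ is invertible. By (10), the derivative of $\xi\mapsto\xi As-\mathcal Q(\xi s)$ has norm at most $w_1(1-\xi)^qx^{q+1}$. Hence

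$$\|t\|=\|A^{-1}(As-\mathcal Q(s))\|\le\frac{w_1x^{q+1}}{(q+1)(1-a)}=\mathcal H_1x.$$

So $t\in\Omega$, and (9) shows that $M=(A+B)/2$ satisfies $\|M-I\|\le(a+a\mathcal H_1^q)/2=\mathcal H_2<1$. Thus $M$ is invertible too. As $B=2M-A$, the two operator products in (2) are

$$A^{-1}(A-M)M^{-1}=M^{-1}-A^{-1},\qquad M^{-1}(2A-M)A^{-1}=2M^{-1}-A^{-1}. \tag{15}$$

This proves (3).

For $\|v\|\le x$, apply (13) with $\lambda=\mathcal H_2$ and with $\lambda=a$. Using (7) and $w_0\le w_1$, we get

$$\|N_M(v)\|\le\Big(\frac{\mathcal H_2}{1-\mathcal H_2}+\mathcal H_1\Big)\|v\|\le\mathcal H_3\|v\|,\qquad \|N_A(v)\|\le\frac{2a}{1-a}\|v\|.$$

Taking $v=s$ gives $\|u\|\le\mathcal H_3x\le x$. Taking $v=u$, and using $\mathcal H_3<1$ and (7), gives

$$\|s_{k+1}\|\le2\|N_M(u)\|+\|N_A(u)\|\le\Big(2+\frac{2a}{1-a}\Big)\|u\|\le\frac{2\mathcal H_3}{1-a}\,x\le\mathcal H_4x.$$

All the factors $\mathcal H_i$ are less than $1$, so induction gives (14) and $x_{k+1}\le x_k<R$ for every $k$. Since $\mathcal H_4$ is increasing, $x_k\le\mathcal H_4(x_0)^kx_0\to0$.

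Finally, if $v\in\Omega\setminus\{0\}$ and $\mathcal Q(v)=0$, then (12) forces $\|v\|^q\ge(q+1)/w_0>\Delta^q$. ∎

If the particular functions $\mathcal H_i$ are not required, the same argument dispenses with (10) and gives a larger radius. Put

$$\theta(x)=\frac{q+2}{q+1}\cdot\frac{a}{1-a},\qquad \rho=\left(\frac{q+1}{w_0\big(q+1+\sqrt3\,(q+2)\big)}\right)^{1/q}. \tag{16}$$

The function $\theta$ is strictly increasing on $[0,w_0^{-1/q})$, and $\theta(\rho)=1/\sqrt3$.

**Theorem 2** Assume (8) and (9), and let $0<r\le\rho$ satisfy $B(s^*,r)\subseteq\Omega$. For every $s_0\in B(s^*,r)$, the iterates of (2) are well defined, stay in $B(s^*,r)$ and converge to $s^*$. The errors $x_k=\|s_k-s^*\|$ satisfy

$$x_{k+1}\le3\,\theta(x_k)^2x_k. \tag{17}$$

Moreover, $\rho>R$ for all $w_1\ge w_0$ and $c\ge0$.

**Proof.** Keep the notation of the preceding proof, now with $x<r$. By (13), $\|N_L(v)\|\le\theta\|v\|$ whenever $\|L-I\|\le a$ and $\|v\|\le x$. This applies to $L=A$, so $\|t\|\le x$. By (9) it then applies to $L=M$ as well. The identities (15) again give (3), whence

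$$\|u\|\le\theta x,\qquad \|s_{k+1}\|\le3\theta\|u\|\le3\theta^2x.$$

Since $3\theta(x_0)^2<1$, induction gives (17) and convergence.

To compare the radii, evaluate at $x=R$. From $w_1\ge w_0$, $\mathcal H_2\ge a/2$, $D\ge1/(1-a)$ and $0<q\le1$ we obtain

$$\mathcal H_3\ge\frac{q+3}{2(q+2)}\,\theta\ge\frac23\,\theta,\qquad 1+D(1+a+\mathcal H_2)\ge2+\frac{5a}{2(1-a)}\ge2+\frac54\,\theta.$$

Thus $1\ge\mathcal H_4(R)\ge\frac43\theta+\frac56\theta^2$. At $\theta=1/\sqrt3$ the last expression equals $\frac4{3\sqrt3}+\frac5{18}>1$. Hence $\theta(R)<1/\sqrt3$, that is, $R<\rho$. ∎

## 3. Numerical examples

We evaluate (16) for two test problems from [4]. The radii attributed to [4] are quoted as reported there.

**Example 1** [4, Example 1] On the open unit ball of $\mathbb R^3$ with the maximum norm, let

$$\mathcal Q(s)=\Big(e^{s_1}-1,\ \tfrac{e-1}{2}s_2^2+s_2,\ s_3\Big),\qquad s^*=0.$$

Here $\mathcal Q'(s)-I=\operatorname{diag}(e^{s_1}-1,(e-1)s_2,0)$, so (9) holds with $q=1$ and $w_0=e-1$.

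**Example 2** [4, Example 4] On the real space $C[0,1]$, let

$$\mathcal Q(s)(w)=s(w)-3\int_0^1G(w,y)\,s(y)|s(y)|^{1/4}\,dy,\qquad s^*=0,$$

where $G(w,y)=\min\{w,y\}-wy$. We have extended the power $s^{5/4}$ as an odd function, so that $\mathcal Q$ is defined on the whole space. This power has derivative $\frac54|s|^{1/4}$, and $\int_0^1G(w,y)\,dy\le\frac18$. So (9) holds with $q=\frac14$ and $w_0=\frac{15}{32}$.

**Table 1.** Radii of convergence

| Example | $\rho$ from Theorem 2 | Radius reported in [4] |
|---|---|---|
| 1 | $\dfrac{2}{(2+3\sqrt3)(e-1)}\approx0.1617$ | 0.114489 |
| 2 | $\Big(\dfrac{32}{15+27\sqrt3}\Big)^4\approx0.0720$ | 0.005851 |

## 4. Conclusions

Once the scheme is written in the form (3), the local convergence theorem of [4] follows from the usual Newton estimate and Lemma 1. The proof keeps the radius, the three error bounds and the uniqueness region, for both versions of the error functions in [4]. The same lemma shows that, at a solution with invertible derivative, the center Hölder condition alone gives convergence on every ball $B(s^*,r)\subseteq\Omega$ with $r\le\rho$, where $\rho>R$.
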